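\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\mD}{\mathcal D}
\newcommand{\mT}{\mathcal T}
\newcommand{\bY}{\mathbf Y}
\newcommand{\FSR}{\mathrm{FSR}}
\newcommand{\RES}{\mathtt{RES}}

\title{Counting Who Comes First: A Short Proof of\\
False Selection Rate Control for FASI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fairness-adjusted selective inference (FASI) algorithm of Rava, Sun,
James and Tong turns the scores of an arbitrary classifier into decisions
whose false selection rate (FSR) is bounded in every protected group. We give
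a short proof of both parts of their main theorem, with the original
constants. The two ratios that govern the FSR are conditional means of counts
that can only grow as the threshold is lowered, so no martingale or
leave-one-out construction is needed. We also show that the stable version of
FASI controls its modified FSR at the nominal level in finite samples, with no
residual term. The algorithm needs one correction: scores of at most $1/2$
must be excluded before the monotonicity adjustment. With the steps in their
printed order, the theorem is false.
\end{abstract}

\section{Introduction}

When a classifier is used to screen loan applicants or patients, its mistakes
may fall much more heavily on one group than on another. \citet{Rava} address
this problem by allowing the classifier to abstain and by bounding, within
each protected group, the expected fraction of wrong decisions among those
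made. This fraction is the false selection rate (FSR). Their FASI algorithm
estimates it from calibration data and uses the lowest score threshold at
which the estimate is acceptable.

The main theorem of \citet{Rava} has two parts. Part (a) concerns the basic
algorithm. Part (b) concerns a stable version, which pools the calibration and
test scores and is the one used in their simulations. In both parts the
difficulty is that the threshold depends on the data. The original proof
builds a backward filtration from four counting processes, derives their
transition probabilities, checks two supermartingales and applies optional
stopping. Part (a) can now also be obtained by leave-one-out arguments from
conformal inference. We know of no other proof of part (b).

This article makes three contributions. Firstly, we derive both parts from one
observation: shuffling the scores above the threshold does not move the
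threshold. We combine it with a counting device that \citet{He} used for
target--decoy searches in proteomics. The whole proof is in Appendix
\ref{app:main} and quotes no outside result. Secondly, we remove the residual
term from part (b), which was previously handled by an asymptotic analysis
under further assumptions. Thirdly, we show that two steps in the printed
definition of the algorithm must be interchanged for the theorem to hold.

Section \ref{sec:form} sets up the problem. Section \ref{sec:method} describes
the algorithm, states the results and compares the proof with earlier ones.
Section \ref{sec:disc} concludes, and the appendices contain the proofs.

\section{Problem Formulation}\label{sec:form}

\subsection{Selective classification within a protected group}

FASI treats each protected group $a$ and each class $c\in\{1,2\}$ separately.
We therefore fix $a$, $c$ and a level $\alpha=\alpha_c\in(0,1)$, and drop $a$
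and $c$ from the notation. The group has $n\ge1$ calibration individuals
$\mD^{cal}$ and $m\ge1$ test individuals $\mD^{test}$. Write
$\mD=\mD^{cal}\cup\mD^{test}$. Individual $i$ has features $X_i$, a label
$Y_i$ and a score $S_i=\hat S^c(X_i,a)$, where $\hat S^c$ is fitted on
separate training data. The test labels are not observed.

We work conditionally on the training data and the group memberships.
Averaging over them gives the unconditional form of each bound.

\begin{assumption}\label{as:ex}
The joint law of the pairs $(X_i,Y_i)$, $i\in\mD$, is invariant under
permutations of $\mD$.
\end{assumption}

The scores may be arbitrarily inaccurate, and they may be tied.

\subsection{False selection rates}

Call $i$ a \emph{null} if $Y_i\ne c$ and a \emph{non-null} otherwise. We count
the members of a set $B\subseteq\mD$ as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & nulls & non-nulls & total\\ \hline
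test & $V(B)$ & $W(B)$ & $K(B)$\\
calibration & $\tilde V(B)$ & $\tilde W(B)$ & $\tilde K(B)$
\end{tabular}
\end{center}
For the full sample, put $m_0=V(\mD)$, $m_1=W(\mD)$, $n_0=\tilde V(\mD)$ and
$n_1=\tilde W(\mD)$. If a rule assigns the test members of a random set
$\mT\subseteq\mD$ to class $c$, its FSR and modified FSR are
\[
\FSR=\EE\left\{\frac{V(\mT)}{K(\mT)\vee1}\right\},\qquad
\FSR^*=\EE\left\{\frac{V(\mT)}{K(\mT)+1}\right\}.
\]
The fractions inside the expectations are the false selection proportions.

\section{Methodology}\label{sec:method}

\subsection{The R-value and FASI algorithm}

The \emph{basic} and \emph{stable} versions of FASI estimate the false
selection proportion of $B$ by, respectively,
\begin{equation}\label{eq:Q}
Q(B)=\frac{\{\tilde V(B)+1\}/(n+1)}{K(B)/m},\qquad
Q(B)=\frac{\{\tilde V(B)+1\}/(n+1)}{(|B|+1)/(n+m+1)},
\end{equation}
where division by zero gives $\infty$. Let $B_s=\{i\in\mD:S_i\ge s\}$. The
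R-value of a test individual $j$ is
\begin{equation}\label{eq:R}
R_j=1\wedge\min\{Q(B_{S_k}):k\in\mD,\ 1/2<S_k\le S_j\},
\end{equation}
with $\min\emptyset=\infty$, and $j$ is assigned to class $c$ if
$R_j\le\alpha$. In other words, the algorithm selects the test members of
\begin{equation}\label{eq:T}
\mT=B_\tau,\qquad
\tau=\min\{S_k:k\in\mD,\ S_k>1/2,\ Q(B_{S_k})\le\alpha\}.
\end{equation}
Thus either $\mT=\emptyset$ or $Q(\mT)\le\alpha$. The cutoff $1/2$ keeps an
individual from being assigned to both classes. Theorems \ref{thm:main} and
\ref{thm:exact} hold equally with any other fixed cutoff, or with none.

\begin{remark}
\citet{Rava} take the minimum in \eqref{eq:R} over all $S_k\le S_j$, and
afterwards set $R_j=1$ if $S_j\le1/2$. This is our only departure from their
definitions. Section \ref{sec:order} shows why a change is necessary.
\end{remark}

\subsection{Theory on FSR control}

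The bounds involve two ratios,
\begin{equation}\label{eq:ratios}
M(B)=\frac{V(B)}{\tilde V(B)+1},\qquad
\RES(B)=\frac{V(B)}{\tilde V(B)+1}\cdot\frac{\tilde W(B)}{W(B)+1},
\end{equation}
and the two constants of \citet{Rava},
\[
\gamma=\EE\left(\frac{m_0/m}{n_0/n}\right),\qquad
\gamma'=\frac{n+1}{n+m+1}\,\EE\left\{M(\mD)+\frac{1+\RES(\mD)}2\right\}.
\]
In $\gamma$, the ratio $0/0$ may be given any nonnegative value. Their Theorem
1 is the following statement.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{as:ex} holds.
\begin{description}
\item[(a)] The basic version satisfies $\FSR\le\gamma\alpha$.
\item[(b)] The stable version satisfies
$\FSR^*\le\gamma'\alpha+\dfrac\alpha2\,\EE|\RES(\mT)-1|$.
\end{description}
\end{theorem}

The idea of the proof is to read the ratios in \eqref{eq:ratios} as expected
counts. If $V$ test nulls and $\tilde V$ calibration nulls stand in random
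order, then on average $V/(\tilde V+1)$ test nulls come before every
calibration null. Likewise, $\tilde W/(W+1)$ is the average number of
calibration non-nulls that come before every test non-null. Both orders remain
random inside $\mT$ once $\mT$ is known, and both counts can only increase
when $\mT$ is enlarged to $\mD$. Hence replacing the data-dependent set $\mT$
by the full sample can only increase the mean of either ratio.

A further argument gives the nominal level itself.

\begin{theorem}\label{thm:exact}
Suppose that Assumption \ref{as:ex} holds.
\begin{description}
\item[(a)] The basic version satisfies $\FSR\le\alpha$.
\item[(b)] The stable version satisfies $\FSR^*\le\alpha$.
\end{description}
\end{theorem}

Part (a) is known from the theory of conformal selection \citep{JC}. Part (b)
appears to be new. \citet{Rava} obtain $\FSR^*\le\alpha+o(1)$ for independent
data with continuous scores, under a condition that makes $\tau$ converge.
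Theorem \ref{thm:exact} is not used in the proof of Theorem \ref{thm:main}.

\subsection{The order of the two adjustments}\label{sec:order}

The R-value as printed in \citet{Rava} selects the test members of
\[
\mT^\circ=B_{\tau^\circ}\cap\{i:S_i>1/2\},\qquad
\tau^\circ=\min\{S_k:k\in\mD,\ Q(B_{S_k})\le\alpha\}.
\]
Their proof uses the inequality $Q(\mT^\circ)\le\alpha$. This can fail,
because removing the low scores from $B_{\tau^\circ}$ may raise the estimate.
Let $\mathcal E$ be the event that $\mT^\circ=\emptyset$ or
$Q(\mT^\circ)\le\alpha$.

\begin{proposition}\label{prop:order}
\leavevmode
\begin{description}
\item[(i)] On $\mathcal E$ we have $\mT^\circ=\mT$. Under Assumption
\ref{as:ex}, both bounds of Theorem \ref{thm:main} hold with $\mT^\circ$ in
place of $\mT$ if the false selection proportions are multiplied by the
indicator of $\mathcal E$.
\item[(ii)] Without this indicator, both bounds can fail for $\mT^\circ$ under
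Assumption \ref{as:ex}.
\end{description}
\end{proposition}

So our proof also covers the printed rule whenever the inequality used in the
original proof is true.

\subsection{Connections to existing work}

The closest earlier argument is that of \citet[Section 2.3]{He}, and the
counting interpretation of $V/(\tilde V+1)$ is theirs. They study a model in
which independent fair coins make each incorrect identification a target or a
decoy. They bound the mean of the corresponding ratio by the expected number
of incorrect targets that outscore all decoys. To do so, they condition on the
two counts above the threshold and separate three cases, one of which examines
the first identification below the threshold. We condition on the set $\mT$
itself, which makes the cases and the form of $Q$ irrelevant. It also gives a
second, independent ranking, that of the non-nulls. The product of the two
resulting counts is what proves part (b).

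The original proof belongs to the martingale approach of \citet{STS} and
\citet{BC}, which \citet{WBC} and \citet{MR} applied to exchangeable null
samples. It needs a separate calculation for each ratio in \eqref{eq:ratios}.
Lemma \ref{lem:count} replaces the filtration, the transition probabilities,
both calculations and the optional stopping theorem.

The other route to part (a) identifies the basic version with the
Benjamini--Hochberg procedure applied to conformal p-values. One then
establishes positive regression dependence, following \citet{Bates}, or uses a
leave-one-out argument \citep{JC,Gazin}. \citet{Choi} gives such an argument
for tied scores, breaking ties by independent marks as we do, and \citet{Li}
recover the basic version within a wider family of procedures. Leave-one-out
proofs are also short. However, they introduce a modified procedure for each
test individual and must show that it agrees with the actual one when that
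individual is selected. Our proof needs neither p-values nor a modified
procedure, and it treats the stable version at the same time.

Finally, the principle that a selection event invariant under certain
permutations preserves exchangeability under those permutations is familiar in
selective conformal prediction \citep{Bao,JR}. We apply it to the pooled set
of calibration and test individuals above the threshold.

\section{Discussion}\label{sec:disc}

The proof of Theorem \ref{thm:main} only permutes scores among individuals
with the same label. It therefore remains valid when the class proportions
differ between the calibration and test data, provided that the law of the
scores given the labels is invariant under these permutations. Theorem
\ref{thm:exact} uses the full Assumption \ref{as:ex}.

Since $K+1\le2(K\vee1)$, Theorem \ref{thm:exact} also bounds the unmodified
FSR of the stable version by $2\alpha$. We do not know whether this can be
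improved to $\alpha$.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $\bY=(Y_i:i\in\mD)$. Counts and ratios written without an argument are
evaluated at $\mT$. Both parts follow from the next lemma, which is proved in
Section \ref{app:lemma}.

\begin{lemma}\label{lem:count}
For either version of FASI, $\EE(M\mid\bY)\le M(\mD)$ and
$\EE(\RES\mid\bY)\le\RES(\mD)$.
\end{lemma}

\subsection{Proof of part (a)}

Since $\mT=\emptyset$ or $Q(\mT)\le\alpha$, we have
$V/(K\vee1)\le\alpha(n+1)M/m$. By Lemma \ref{lem:count} and the inequality
$(n+1)/(n_0+1)\le n/n_0$,
\begin{equation}\label{eq:a}
\FSR\le\alpha\,\frac{n+1}{m}\,\EE\left(\frac{m_0}{n_0+1}\right)
\le\gamma\alpha.
\end{equation}

\subsection{Proof of part (b)}

Put $F=V/(K+1)$ and $\beta=\alpha(n+1)/(n+m+1)$. If $\mT\ne\emptyset$, then
$\tilde V+1\le\beta(K+1+\tilde V+\tilde W)$. Multiply by $M/(K+1)$, and use
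$M\tilde V\le V$ and $M\tilde W=(W+1)\RES$, to get
\begin{equation}\label{eq:b}
F\le\beta\{M+F+(1-F)\RES\}.
\end{equation}
This also holds if $\mT=\emptyset$, when $F=0$. As $0\le F\le1$,
\[
F+(1-F)\RES\le\max(1,\RES)=\frac{1+\RES}2+\frac{|\RES-1|}2.
\]
Taking expectations in \eqref{eq:b} and applying Lemma \ref{lem:count} gives
$\FSR^*\le\gamma'\alpha+(\beta/2)\,\EE|\RES-1|$. The claim follows because
$\beta\le\alpha$. \qed

\subsection{Proof of Lemma \ref{lem:count}}\label{app:lemma}

Condition on $\bY$ throughout. Rank the individuals by decreasing score. Break
ties by independent uniform marks, which move with the scores whenever these
are permuted. For $B\subseteq\mD$, let
\begin{align*}
G(B)&=\#\{\text{test nulls in $B$ that outrank all calibration nulls in $B$}\},\\
H(B)&=\#\{\text{calibration non-nulls in $B$ that outrank all test non-nulls in $B$}\}.
\end{align*}

Call a law of the scores \emph{$B$-symmetric} if it is invariant under
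permutations among the nulls in $B$ and under permutations among the non-nulls
in $B$. Under such a law, the rankings of these two sets are uniform and
independent. Each test null in $B$ is then counted in $G(B)$ with probability
$1/\{\tilde V(B)+1\}$, and each calibration non-null in $B$ is counted in
$H(B)$ with probability $1/\{W(B)+1\}$. Hence, under a $B$-symmetric law,
\begin{equation}\label{eq:means}
\EE\,G(B)=M(B),\qquad \EE\{G(B)H(B)\}=\RES(B).
\end{equation}

By Assumption \ref{as:ex}, the law of the scores is $\mD$-symmetric. Permuting
the scores within $\mT$ changes neither the set of score values nor any set
$B_s$ with $s\le\tau$, so by \eqref{eq:T} it changes neither $\tau$ nor $\mT$.
Thus the event $\{\mT=B\}$ is invariant under permutations within $B$, and the
law given $\mT=B$ is $B$-symmetric.

Finally, the members of $\mT$ outrank everyone else, so $G(\mT)\le G(\mD)$ and
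$H(\mT)\le H(\mD)$. Applying \eqref{eq:means} first given $\mT$, and then with
$B=\mD$, we obtain
\begin{align*}
\EE\,M(\mT)&=\EE\,G(\mT)\le\EE\,G(\mD)=M(\mD),\\
\EE\,\RES(\mT)&=\EE\{G(\mT)H(\mT)\}\le\EE\{G(\mD)H(\mD)\}=\RES(\mD).
\end{align*}
This proves the lemma, and with it Theorem \ref{thm:main}. \qed

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

We condition throughout on the class totals $N_0=n_0+m_0$ and $N_1=n_1+m_1$,
which preserves Assumption \ref{as:ex}.

\subsection{Preliminaries and proof of part (a)}

We first show that
\begin{equation}\label{eq:full}
\EE\,M(\mD)\le\frac m{n+1},\qquad \EE\,\RES(\mD)\le1.
\end{equation}
A test individual $j$ is counted in $G(\mD)$ exactly when it is the
highest-ranked null in $\mD^{cal}\cup\{j\}$. At most one of these $n+1$
exchangeable individuals has that property, so
$\EE\,M(\mD)=\EE\,G(\mD)\le m/(n+1)$. Together with the first inequality in
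\eqref{eq:a}, this proves part (a).

Next, $p_k=\PP(m_0=k)$ is proportional to $\binom{N_0}{k}\binom{N_1}{m-k}$. On
$\{m_0=k\}$,
\begin{equation}\label{eq:k}
M(\mD)=\frac{k}{N_0-k+1},\qquad
\RES(\mD)=u_k:=\frac{k}{N_0-k+1}\cdot\frac{N_1-m+k}{m-k+1}.
\end{equation}
Whenever $p_k>0$ we have $u_kp_k=p_{k-1}$. Summing over these $k$ gives the
second bound in \eqref{eq:full}.

\subsection{Proof of part (b)}

Put $L=1/\beta-1>0$, $Z=\tilde W/(W+1)$ and $\bar Z=n_1/(m_1+1)$, so that
$\RES=MZ$. Inequality \eqref{eq:b} rearranges to $F(L+MZ)\le M+MZ$. Since also
$F\le1$,
\[
1-F\ge\psi(M,Z),\qquad\text{where}\quad
\psi(x,z)=\frac{(L-x)_+}{L+xz}\quad(x,z\ge0).
\]
The function $\psi$ is convex and nonincreasing in each argument separately.
For $z$ this is clear. For $x$, note that $\psi$ is the positive part of
$(L-x)/(L+xz)$, whose derivative $-L(1+z)/(L+xz)^2$ is negative and
nondecreasing in $x$. We now average over the non-null scores, the null scores
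and the labels, in that order.

Let $\mathcal G$ consist of $\bY$, the score of each null, and the unordered
multiset of non-null scores. The stable estimate $Q(B_s)$ depends only on
$\tilde V(B_s)$ and $|B_s|$, so $\mathcal G$ determines $\tau$ and $M$. Given
$\mathcal G$, the non-null scores are exchangeable. By the invariance shown in
Section \ref{app:lemma}, those in $B$ remain exchangeable given also $\mT=B$.
Therefore
\[
\EE(Z\mid\mathcal G)=\EE\{H(\mT)\mid\mathcal G\}
\le\EE\{H(\mD)\mid\mathcal G\}=\bar Z.
\]
Apply Jensen's inequality in $z$ given $\mathcal G$, and then in $x$ given
$\bY$, using Lemma \ref{lem:count}. This yields
\[
\EE(1-F\mid\bY)\ge\EE\{\psi(M,\bar Z)\mid\bY\}\ge\psi\{M(\mD),\bar Z\}
=\{L-M(\mD)\}_+\cdot\frac1{L+\RES(\mD)}.
\]

By \eqref{eq:k}, the last two factors are nonincreasing functions $f$ and $g$
of $m_0$. Their covariance is nonnegative, because it equals half the mean of
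$\{f(m_0)-f(m_0')\}\{g(m_0)-g(m_0')\}\ge0$ for an independent copy $m_0'$ of
$m_0$. Jensen's inequality and \eqref{eq:full} now give
\[
1-\FSR^*\ge\EE\{L-M(\mD)\}_+\cdot\EE\left\{\frac1{L+\RES(\mD)}\right\}
\ge\frac{L-m/(n+1)}{L+1}.
\]
The right-hand side equals $1-\beta(n+m+1)/(n+1)=1-\alpha$. \qed

\section{Proof of Proposition \ref{prop:order}}

\subsection{Proof of part (i)}

We always have $\mT\subseteq\mT^\circ$, since $\tau\ge\tau^\circ$ and
$\tau>1/2$. If $\mT^\circ$ is nonempty, it equals $B_s$, where $s>1/2$ is its
smallest score. On $\mathcal E$ this score is admissible in \eqref{eq:T}, so
$\tau\le s$ and $\mT=\mT^\circ$.

The proof of Lemma \ref{lem:count} uses only two properties of $\mT$: its
members outrank everyone else, and permuting the scores within it leaves it
unchanged. The first is clear for $\mT^\circ$. So is the second, because a
permutation within $\mT^\circ$ preserves $\{i:S_i>1/2\}$ and every $B_s$ with
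$s\le\tau^\circ$. Hence the lemma holds for $\mT^\circ$. The pointwise bounds
\[
\frac V{K\vee1}\le\alpha\,\frac{n+1}m\,M
\qquad\text{and}\qquad
F\le\beta\{M+\max(1,\RES)\}
\]
for the two versions hold for $\mT^\circ$ on $\mathcal E$, and their
right-hand sides are always nonnegative. Taking expectations as in Appendix
\ref{app:main} proves the claim. \qed

\subsection{Proof of part (ii)}

Take $\alpha=0.1$, $n=1000$ and $m=20$. Arrange in uniformly random order $99$
nulls with score $0.9$ and $921$ non-nulls with score $0.1$. Assumption
\ref{as:ex} holds, and both estimates in \eqref{eq:Q} satisfy
\[
Q(B_{0.1})=\frac{n_0+1}{n+1}\le\frac{100}{1001}<\alpha.
\]
Thus $\tau^\circ=0.1$, and $\mT^\circ$ is exactly the set of nulls. Every
selection is false, so
\[
\FSR=\PP(m_0\ge1)\ge1-(921/1020)^{20}>0.87,\qquad
\FSR^*\ge\FSR/2>0.43.
\]
Since $n_0\ge79$, the bound in Theorem \ref{thm:main}(a) is at most
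$(99/1020)(1000/79)\alpha<0.13$. By \eqref{eq:full} we have $\gamma'\le1$.
Also $\RES(\mT^\circ)=0$, so the bound in Theorem \ref{thm:main}(b) is at most
$0.15$. Both bounds are violated. \qed

\end{document}
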